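# On the lifetime of a company with Brownian surplus when extraordinary dividends are banned

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a company whose surplus is a Brownian motion with drift. Periodic dividends are free of cost at the arrival times of a Poisson process with rate $\gamma$. Extraordinary dividends can be paid at any time, against a proportional and a fixed cost. The owners maximise expected net dividends discounted at rate $\delta$. We ask what happens to the time of ruin $\tau$ if extraordinary dividends are banned and the owners re-optimise.

For every positive initial surplus, and all parameters for which the ban binds, the ban increases $\int_T^\infty e^{-\delta t}\mathbb P(\tau>t)\,dt$ for every $T>0$, and it increases the expected lifetime. If the initial surplus is at most the optimal barrier under the ban, then the ban is a mean-preserving spread of $e^{-\delta\tau}$. In that case it *lowers* the value of every finite-term annuity paid until ruin, and it multiplies the expected lifetime by at most $1+\delta/\gamma$.

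When that barrier is positive and there is no fixed cost, raising a positive proportional cost acts as a partial ban. Raising the fixed cost does not: in low-volatility examples it shortens the expected lifetime by an arbitrarily large factor.

## 1. Introduction

### 1.1 Background

Companies pay regular dividends, and occasionally extraordinary ones such as special dividends or share buy-backs. Avanzi, Tu and Wong (2016) and Pérez and Yamazaki (2020) optimised the two types jointly under proportional costs. Avanzi, Lau and Wong (2021), henceforth ALW, added a fixed cost on extraordinary dividends and found the optimal strategy for a Brownian surplus in every parameter regime. The problem with periodic dividends only is solved in Noba et al. (2018).

Much is also known about the time of ruin under a *given* strategy. Its Laplace transform is in Gerber and Shiu (2004) for barrier strategies, and in Pérez and Yamazaki (2018) for mixed periodic and classical barriers. Other work rewards survival in the objective (Thonhauser and Albrecher, 2007). Closest in spirit to this paper is Avanzi, Wong and Zhu (2026), who use simulation to compare survival functions under several designs in a reduced-form liquidation model.

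### 1.2 Extraordinary dividends and ruin

Suppose that a supervisor forbids extraordinary dividends and leaves periodic ones alone. Does the company live longer? Is making these dividends more expensive a milder version of the same measure?

A pathwise comparison does not answer this, because the owners react. Once they lose the second way of taking money out, they lower the periodic barrier if it was positive. The ban therefore removes some payments and enlarges others. We know of no earlier theorem that orders the two resulting laws of the time of ruin.

### 1.3 Statement of contributions and structure of the paper

We order these laws in the ALW model, for all parameters and every initial surplus (Theorem 5.2), and we bound the gain in expected lifetime (Theorem 5.4). We then show that the two transaction costs play different roles. If there is no fixed cost and the barrier under the ban is positive, the proportional cost moves the lifetime monotonically towards that under the ban (Theorem 6.1). The expected lifetime need not be monotone in the fixed cost (Theorem 6.3).

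Orderings of this kind are usually proved by showing that two survival functions cross once (Karlin and Novikoff, 1963). That is not possible here, since they can cross arbitrarily often (Theorem 6.3). We instead attach a random delay to each layer of surplus, and show that higher layers have longer delays.

Section 2 sets out the model. Section 3 computes the Laplace transform of the time of ruin, and Section 4 proves a comparison lemma. Section 5 treats the ban and Section 6 the transaction costs. Section 7 gives an illustration and Section 8 concludes. Longer computations are in the appendices.

## 2. The model

### 2.1 Surplus and dividends

The surplus before dividends is $X(t)=x+\mu t+\sigma W(t)$, where $W$ is a standard Brownian motion, $\mu\in\mathbb R$ and $\sigma>0$. Periodic dividends can be paid without cost at the arrival times $T_1<T_2<\cdots$ of an independent Poisson process with rate $\gamma>0$. An extraordinary dividend $z$ can be paid at any time and yields $\beta z-\chi$, where $0<\beta\le1$. Unless stated otherwise, $\chi>0$.

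The surplus after dividends is absorbed when it reaches $0$, at the time of ruin $\tau$. The owners maximise expected net dividends until ruin, discounted at rate $\delta>0$.

We write
$$\mathscr A=\tfrac{\sigma^2}{2}\partial_x^2+\mu\partial_x,\qquad \rho=\frac{\gamma}{\gamma+\delta},\qquad \kappa=\frac{2\mu}{\sigma^2}.$$
For $q>0$, let $r(q)>0>s(q)$ be the roots of $\sigma^2z^2/2+\mu z=q$, so that $r(q)+s(q)=-\kappa$ and $r(q)s(q)=-2q/\sigma^2$. As in ALW, $(r_0,s_0)$ and $(r_1,s_1)$ are the roots for $q=\delta$ and $q=\gamma+\delta$, and $f(x)=e^{r_0x}-e^{s_0x}$.

### 2.2 Relevant dividend strategies

**Definition 2.1.** Let $0\le a\le c\le b\le\infty$ with $a<b$. The $(a,c,b)$ strategy pays any excess over $a$ at each $T_i$. It has one of three forms.

1. If $c<b<\infty$, it also reduces the surplus to $c$ whenever the surplus is at least $b$.
2. If $c=b<\infty$, it also pays any initial excess over $b$, and then reflects the surplus at $b$.
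3. If $c=b=\infty$, it pays nothing else. This is the *periodic $a$ strategy*.

We call forms 2 and 3 *monotone*. Under a monotone strategy, two surplus paths driven by the same noise stay ordered, so $\mathbb P_x(\tau>t)$ is non-decreasing in $x$.

For $b<\infty$, let $\nu$ be the uniform law on $[c,b]$, which is a point mass if $c=b$. Derivatives at endpoints are one-sided, and intervals ending at $\infty$ are open there. The value function $V$ of an $(a,c,b)$ strategy is $C^2$ on $[0,b]$, where it solves
$$(\mathscr A-\delta)V(x)+\gamma\big((x-a)^++V(x\wedge a)-V(x)\big)=0,\qquad V(0)=0. \tag{2.1}$$

We use the following published results.

**(K1)** (Noba et al., 2018, Proposition 4.1, Remark 4.2 and Section 5; see also ALW, Section 4.) Under the ban, a periodic $b_0$ strategy $\pi^p$ is optimal, and $b_0>0$ if and only if $\mu r_1>\delta$. In that case its value function $V_p$ has a bounded derivative, and $V_p'(b_0)=1<V_p'(0)$.

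**(K2)** (ALW, Theorems 4.1, 7.1 and 8.2, and Lemma 6.1.) Without the ban, the following strategy $\pi^*$ is optimal.

- If $\mu\ge0$ and $\beta\le\rho$, it is $\pi^p$.
- If $\mu\ge0$ and $\beta>\rho$, it is a *hybrid* $(a,c,b)$ strategy with $c<b<\infty$ and $V'(b)=\beta$. Either $a=0$ and $V'(0)\le1$, or $a>0$, $V'(a)=1$ and $V'(c)=\beta$.
- If $\mu<0$, it is either $\pi^p$ or a *liquidation* strategy. The latter pays out the whole surplus at $T_1$, or earlier if the surplus enters a certain non-empty open subinterval of $(0,\infty)$.

**(K3)** (Avanzi, Tu and Wong, 2016; Pérez and Yamazaki, 2020.) Let $\chi=0$ and $b_0>0$. If $\beta\le\rho$, then $\pi^p$ is optimal. If $\rho<\beta<1$, then an $(a,b,b)$ strategy with $b<\infty$ is optimal. It satisfies $V'(b)=\beta$ and $V''(b)=0$, and either $a=0$ and $V'(0)\le1$, or $V'(a)=1$.

We say that the ban *binds* if $\pi^*\ne\pi^p$. Superscripts $*$ and $p$ refer to these two strategies.

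**Remark 2.1.** If $b_0>0$, then $a>0$ in (K2) and (K3). Indeed $V\ge V_p$ and both vanish at $0$, so $V'(0)\ge V_p'(0)>1$.

### 2.3 Measuring the lifetime

For a given strategy, $q>0$ and $T\ge0$, put
$$L_q(x)=\mathbb E_x e^{-q\tau},\qquad A_q(x)=\frac{1-L_q(x)}{q}=\int_0^\infty e^{-qt}\,\mathbb P_x(\tau>t)\,dt,$$
$$\Lambda(T,x)=\int_T^\infty e^{-\delta t}\,\mathbb P_x(\tau>t)\,dt .$$
Thus $\Lambda(T,x)$ is the value of a unit annuity that starts at time $T$ and stops at ruin. The perpetuity is worth $\Lambda(0,x)=A_\delta(x)$, and the annuity with finite term $T$ is worth $\Lambda(0,x)-\Lambda(T,x)$.

**Definition 2.2.** A monotone strategy $\pi_1$ with periodic barrier $a_1$ *outlasts* a strategy $\pi_2$ if
$$\Lambda_2(T,x)\le\Lambda_1(T,x)\qquad\text{for all }T\ge0,\ x>0,$$
with equality exactly when $T=0$ and $x\le a_1$.

### 2.4 Main results

Whenever the ban binds, $\pi^p$ outlasts $\pi^*$. Table 1 lists the consequences.

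| | $\mu<0$, or $a=0$ | $a>0$ and $x>b_0$ | $0<x\le b_0$ |
|---|---|---|---|
| Risk of early ruin | never higher | higher at arbitrarily small times | higher: every finite-term annuity loses value |
| Perpetuity | gains | gains | unchanged |
| Annuities deferred by $T>0$ | gain | gain | gain |
| Expected lifetime | longer | longer | longer, by a factor of at most $1+\delta/\gamma$ |

*Table 1: Effect of a binding ban (Theorem 5.2, Corollary 5.3 and Theorem 5.4).*

The last two columns have a simple interpretation. The ban keeps the high layers of surplus in the company, but the owners now pay out the layers between $b_0$ and $a$. A low layer is needed sooner than a high one. The harm from the ban therefore comes early, and the benefit comes late.

## 3. The Laplace transform of the time of ruin

Fix an $(a,c,b)$ strategy and $q\ge0$, and write $\tilde r=r(\gamma+q)$ and $\tilde s=s(\gamma+q)$. Define
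$$J_q=\frac{|\tilde s|\int e^{\tilde s(y-a)}\nu(dy)}{\tilde r\int e^{\tilde r(y-a)}\nu(dy)},\qquad 
\eta_q(x)=\frac{e^{\tilde s(x-a)}+J_qe^{\tilde r(x-a)}}{1+J_q},\qquad 
\Theta_q=\frac{|\tilde s|-\tilde rJ_q}{(1+J_q)(\gamma+q)},$$
with $J_q=0$ if $b=\infty$.

**Lemma 3.1.** *For $q>0$, $L_q$ is the only bounded $C^2$ solution on $[0,b]$ of*
$$(\mathscr A-q)L(x)+\gamma\big(L(x\wedge a)-L(x)\big)=0,\qquad L(0)=1,\qquad \int L'\,d\nu=0, \tag{3.1}$$
*where the last condition is omitted if $b=\infty$. It is given by*
$$L_q(x)=\frac{e^{s(q)x}+K_qe^{r(q)x}}{1+K_q}\ \text{ on }[0,a],\qquad K_q=e^{(s(q)-r(q))a}\,\frac{|s(q)|-q\Theta_q}{r(q)+q\Theta_q}, \tag{3.2}$$
$$L_q(x)=L_q(a)\,\frac{\gamma+q\eta_q(x)}{\gamma+q}\ \text{ on }[a,b]. \tag{3.3}$$
*In particular $L_q'(a)=-q\Theta_qL_q(a)$. If the strategy is monotone, then $L_q'<0$ on $[0,b)$.*

*Proof.* This is a direct check followed by Itô's formula; see Appendix A. ∎

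The next lemma is a familiar use of smooth fit, and we do not count it among our contributions. For the classical barrier strategy it can be read off the formulas of Gerber and Shiu (2004). Noba (2021) also writes marginal values as transforms of hitting times.

**Lemma 3.2.** *For each optimal $(a,c,b)$ strategy in (K1)–(K3) with $a>0$, we have $L_\delta=V'/V'(0)$ on $[0,b]$. On $[0,a]$ we have $V=f/f'(a)$ and $L_\delta=f'/f'(0)$.*

*Proof.* On $[0,a]$, (2.1) makes $V$ a multiple of $f$, and $V'(a)=1$ fixes the multiple. Because $V'(a)=1$, the last term of (2.1) is $C^1$, with derivative $\gamma(V'(x\wedge a)-V'(x))$. So $V'$ is bounded, is $C^2$, and solves the differential equation in (3.1) with $q=\delta$. If $b<\infty$, then $\int V''d\nu=0$, because $V'(c)=V'(b)$ in (K2) and $V''(b)=0$ in (K3). Now use the uniqueness in Lemma 3.1. ∎

## 4. A comparison lemma

In this section we show that an inequality between perpetuities, holding at all initial surpluses, extends to every deferred annuity. No optimality is assumed. We first define the delay of a layer of surplus.

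**Lemma 4.1.** *Take a monotone $(a,b,b)$ strategy. For each $y\in(a,b)$ there is a random variable $\zeta_y\ge0$ such that*
$$A_q'(y)=A_\delta'(y)\,\mathbb E\,e^{-(q-\delta)\zeta_y},\qquad q\ge\delta. \tag{4.1}$$
*It is stochastically non-decreasing in $y$, and $\mathbb P(\zeta_y<\varepsilon)>0$ for every $\varepsilon>0$.*

*Proof.* Since $\mathbb P_y(\tau>t)$ is non-decreasing in $y$, the map $q\mapsto(A_q(y+\varepsilon)-A_q(y))/\varepsilon$ is the Laplace transform of a positive measure. By the continuity theorem (Feller, 1971, XIII.1, Theorem 2a), its limit $q\mapsto A_q'(y)>0$ is the transform of a positive measure $m_y$ on $[0,\infty)$. Let $\zeta_y$ have the law $e^{-\delta u}m_y(du)/A_\delta'(y)$. This gives (4.1).

By (3.3), on $[a,b]$ the function $A_q'$ is a bounded solution of $(\mathscr A-\gamma-q)g=0$, and it vanishes at $b$ if $b<\infty$. Let $H_y$ be the hitting time of $y$ by $X$, with $H_\infty=\infty$. For $a<y<z<b$, optional stopping gives
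$$A_q'(z)=A_q'(y)\,\mathbb E_z\big[e^{-(\gamma+q)H_y};\,H_y<H_b\big].$$
So $m_z$ is the convolution of $m_y$ with a positive measure on $[0,\infty)$. Hence $\zeta_z$ is distributed as $\zeta_y$ plus an independent non-negative variable.

Finally, $A_q'(y)=L_q(a)|\eta_q'(y)|/(\gamma+q)$. Dividends can only hasten ruin, so $L_q(a)\ge e^{s(q)a}$. Together with (A.1), this gives $A_q'(y)\ge e^{-C\sqrt q}$ for some $C$ and all large $q$. If $\zeta_y\ge\varepsilon$ almost surely, then (4.1) would give $A_q'(y)=O(e^{-\varepsilon q})$, a contradiction. ∎

**Lemma 4.2.** *Let $\pi_1=(a_1,b_1,b_1)$ and $\pi_2=(a_2,c_2,b_2)$, with $a_1<a_2$ and $b_2<b_1\le\infty$. Suppose that $\Delta:=L_{2,\delta}-L_{1,\delta}$ is zero on $[0,a_1]$ and positive on $(a_1,b_2]$. Then $\pi_1$ outlasts $\pi_2$.*

*Proof.* Let $Y$ be the surplus under $\pi_2$, let $D$ be its cumulative extraordinary dividends before costs, and let $\nu$ be the uniform law on $[c_2,b_2]$. Until Step 4, assume that $\pi_2$ pays nothing at time $0$.

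*Step 1: the difference of the annuities.* We use the standard policy-comparison identity of dynamic programming. By (3.1), the function $A=A_{1,q}$ satisfies $A(0)=0$ and, for $z\in[0,b_2]$,
$$(\mathscr A-q)A(z)+\gamma\big(A(z\wedge a_2)-A(z)\big)=-1+\gamma\int_{a_1}^{a_2}A'(y)1_{\{y<z\}}\,dy.$$
Extraordinary dividends change $A(Y)$ by $-\big(\int A'd\nu\big)\,dD$. Applying Itô's formula to $e^{-qt}A(Y(t))$ up to ruin therefore gives
$$A_{2,q}(x)-A_{1,q}(x)=\mathbb E_x\iint e^{-qt}A_{1,q}'(y)\,M(dt,dy), \tag{4.2}$$
where $M=M^+-M^-$ and
$$M^+(dt,dy)=\gamma1_{\{a_1<y<Y(t)\wedge a_2\}}\,dt\,dy,\qquad M^-(dt,dy)=dD(t)\,\nu(dy).$$
Both parts of (4.2) are finite, since $A'$ is bounded on $[0,b_2]$ and $D(t)\le\sup_{u\le t}X(u)$.

*Step 2: inversion.* Insert (4.1) for $\pi_1$ into (4.2). As functions of $q-\delta\ge0$, both sides are Laplace transforms of finite signed measures. These measures coincide, and evaluating them on $(T,\infty)$ gives
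$$\Lambda_2(T,x)-\Lambda_1(T,x)=\mathbb E_x\iint \mathbb P(\zeta_y>T-t)\,e^{-\delta t}A_{1,\delta}'(y)\,M(dt,dy). \tag{4.3}$$

*Step 3: a common delay.* The measure $M^+$ is carried by $\{y\le a_2\}$, and $M^-$ by $\{y\ge a_2\}$. Moreover $A_{1,\delta}'>0$, and $\mathbb P(\zeta_y>T-t)$ is non-decreasing in $y$. Replacing every $\zeta_y$ by $\zeta:=\zeta_{a_2}$ can therefore only increase the right side of (4.3).

Take $\zeta$ independent of $Y$, and put $S=(T-\zeta)^+$. Since $M$ has no mass at $t=0$, we obtain
$$\Lambda_2(T,x)-\Lambda_1(T,x)\le\mathbb E_x\iint_{t>S}e^{-\delta t}A_{1,\delta}'(y)\,M(dt,dy)=-\frac1\delta\,\mathbb E_x\big[e^{-\delta S}\Delta(Y(S))\big]\le0. \tag{4.4}$$
The equality uses the Markov property at time $S$, and then (4.2) with $q=\delta$ and initial surplus $Y(S)$.

*Step 4: strictness and large $x$.* For $T=0$ the difference is $-\Delta(x)/\delta$, which vanishes exactly when $x\le a_1$. For $T>0$, Lemma 4.1 gives $\mathbb P(S>0)>0$. Also $\mathbb P_x(Y(t)>a_1)>0$ for every $t>0$. So the last inequality in (4.4) is strict.

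If $\pi_2$ pays at time $0$, it moves the surplus from $x$ to $c_2>a_1$. By the case already proved and the monotonicity of $\pi_1$,
$$\Lambda_2(T,x)=\Lambda_2(T,c_2)<\Lambda_1(T,c_2)\le\Lambda_1(T,x).\qquad∎$$

## 5. The effect of a ban

### 5.1 Ordering of the lifetimes

Optimality supplies the hypotheses of the comparison lemma. Situation (B) below is used in Section 6.1.

**Lemma 5.1.** *The hypotheses of Lemma 4.2 hold in each of the following situations.*

*(A) $\pi_1=\pi^p$, and $\pi_2=\pi^*$ is hybrid with a positive periodic barrier.*

*(B) $b_0>0$, $\chi=0$, $\rho\le\beta_1<\beta_2<1$, and $\pi_i$ is the optimal strategy in (K3) for $\beta_i$.*

*Proof.* Beyond $a_1$, the derivative $\Delta'$ solves a Volterra equation with a non-negative kernel and a positive forcing term. Details are in Appendix B. ∎

**Theorem 5.2.** *Let $\mu\in\mathbb R$, $\sigma,\gamma,\delta,\chi>0$ and $0<\beta\le1$, and suppose that the ban binds. Then, for all $x>0$ and $T\ge0$,*
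$$\int_T^\infty e^{-\delta t}\,\mathbb P_x(\tau^*>t)\,dt\ \le\ \int_T^\infty e^{-\delta t}\,\mathbb P_x(\tau^p>t)\,dt .$$
*Equality holds if and only if $T=0$ and $x\le b_0$.*

*Proof.* If $\pi^*$ is hybrid with $a>0$, apply Lemmas 5.1 and 4.2.

Otherwise $\pi^*$ is a liquidation strategy, or is hybrid with $a=0$. Then $b_0=0$, by (K1) and Remark 2.1. So $\tau^p$ is the earlier of $T_1$ and the first zero of $X$, and $\tau^*\le\tau^p$ on every path.

For strictness, fix $t>0$ and require that $T_1>t$ and $X>0$ on $[0,t]$. In the liquidation case, require also that $X$ enters the liquidation interval before $t$. In the hybrid case, require that $X$ exceeds $b$ and then falls below $b-c$ before $t$. These events have positive probability, and on them $\tau^*\le t<\tau^p$. ∎

**Corollary 5.3.** *Suppose that the ban binds, and let $x>0$.*

1. *We have $\mathbb E_x(\tau^*)^k<\mathbb E_x(\tau^p)^k$ for all $k\ge1$, and $L_q^*(x)>L_q^p(x)$ for $0<q<\delta$.*
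2. *If $x\le b_0$, then $e^{-\delta\tau^*}$ is smaller than $e^{-\delta\tau^p}$ in convex order, $L_q^*(x)<L_q^p(x)$ for $q>\delta$, and*
$$\int_0^Te^{-\delta t}\,\mathbb P_x(\tau^*>t)\,dt>\int_0^Te^{-\delta t}\,\mathbb P_x(\tau^p>t)\,dt,\qquad 0<T<\infty. \tag{5.1}$$
3. *If $\pi^*$ is hybrid with $a>0$, there are arbitrarily small $t$ with $\mathbb P_x(\tau^*\le t)<\mathbb P_x(\tau^p\le t)$. In all other cases $\tau^*\le\tau^p$ pathwise.*

*Proof.* For a continuous monotone function $g\ge0$, Fubini's theorem gives
$$\mathbb E_x\int_0^\tau e^{-\delta t}g(t)\,dt=g(0)\Lambda(0,x)+\int_0^\infty\Lambda(T,x)\,dg(T).$$
For part 1, take $g(t)=kt^{k-1}e^{\delta t}$ and $g(t)=e^{(\delta-q)t}$. The moments are finite, because under $\pi^p$ the probability of ruin within one unit of time is bounded below uniformly in $x$.

For $x\le b_0$ the two values of $\Lambda(0,x)$ agree. This gives (5.1). It also gives the claim for $q>\delta$, where $g(t)=e^{(\delta-q)t}$ is decreasing. Furthermore $\delta\Lambda(T,x)=\mathbb E_x(e^{-\delta T}-e^{-\delta\tau})^+$, and an ordering of these expectations together with equal means is the convex order.

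For part 3, the pathwise statement was shown above, and the case $x\le b_0$ follows from (5.1). So let $a>0$ and $x>b_0$. Then $\mu\ge0$, and $d:=x\wedge a>b_0$ by Lemma 5.1. Ruin under $\pi^*$ requires a drawdown of $\sigma W$ of size at least $d$. By Lévy's theorem the drawdown process has the law of $|\sigma W|$, so
$$\mathbb P_x(\tau^*\le t)\le2e^{-d^2/(2\sigma^2t)}.$$
On the other hand, for $0<\varepsilon<1$,
$$\mathbb P_x(\tau^p\le t)\ge\mathbb P(T_1\le\varepsilon t)\,\mathbb P_0\big(X((1-\varepsilon)t)<-b_0\big)=\exp\Big(-\frac{b_0^2+o(1)}{2\sigma^2(1-\varepsilon)t}\Big)$$
as $t\downarrow0$. Choose $\varepsilon$ with $b_0^2<(1-\varepsilon)d^2$. ∎

### 5.2 The size of the effect

When periodic dates are frequent, a ban adds little to the expected lifetime.

**Theorem 5.4.** *If the ban binds, then for all $x>0$,*
$$\mathbb E_x\tau^*<\mathbb E_x\tau^p\le\Big(1+\frac\delta\gamma\Big)\mathbb E_x\tau^*+\frac1\gamma\,1_{\{x>b_0\}}.$$

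*Proof.* Only the upper bound remains to be shown. If $b_0=0$, then $\tau^p\le T_1$ and we are done. So let $b_0>0$, in which case $a>b_0$.

Neither strategy jumps below $b_0$. If $H$ is the time at which the controlled surplus first reaches $b_0$, then $L_q(y)=L_q(b_0)\,\mathbb E_ye^{-qH}$ for $y>b_0$. Hence, for both strategies,
$$\theta(q):=-\frac{L_q'(b_0)}{qL_q(b_0)}=\lim_{y\downarrow b_0}\frac1{y-b_0}\,\mathbb E_y\int_0^He^{-qt}dt$$
is non-increasing in $q$. Lemma 3.1 gives $\theta^p(q)=|s(\gamma+q)|/(\gamma+q)$, and Lemma 3.2 gives $\theta^p(\delta)=\theta^*(\delta)$. Since $|s(\cdot)|$ is increasing, for $0<q<\delta$ we get
$$\theta^p(q)\le\frac{|s_1|}{\gamma}=\frac{\theta^*(\delta)}\rho\le\frac{\theta^*(q)}\rho .$$

On $[0,b_0]$, both functions $A_q$ solve $(\mathscr A-q)A=-1$ with $A(0)=0$ and $A'(b_0)=\theta(q)L_q(b_0)$. Therefore
$$A_q(x)=B_q(x)+\theta(q)L_q(b_0)\,\frac{e^{r(q)x}-e^{s(q)x}}{r(q)e^{r(q)b_0}-s(q)e^{s(q)b_0}},$$
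where $B_q\ge0$ is the same annuity for $X$ reflected at $b_0$. Corollary 5.3 gives $L_q^p(b_0)<L_q^*(b_0)$, so $A_q^p\le A_q^*/\rho$ on $[0,b_0]$. Letting $q\downarrow0$ proves the bound for $x\le b_0$.

For $x>b_0$, use $\mathbb E_x\tau^p\le1/\gamma+\mathbb E_{b_0}\tau^p$ and $\mathbb E_{b_0}\tau^*\le\mathbb E_x\tau^*$. ∎

## 6. The effect of transaction costs

### 6.1 Proportional costs

**Theorem 6.1.** *Let $b_0>0$, $\chi=0$ and $\rho\le\beta_1<\beta_2<1$. Then the optimal strategy for $\beta_1$ outlasts the optimal strategy for $\beta_2$. In particular, for each $x>0$, the expected lifetime increases strictly with the cost $1-\beta\in(0,1-\rho]$, and reaches its value under the ban at $\beta=\rho$.*

*Proof.* Combine Lemma 5.1(B) with Lemma 4.2, and argue as in Corollary 5.3(1). ∎

### 6.2 Fixed costs

To see that a fixed cost behaves differently, take $\beta=1$ and $\mu>0$, and let the volatility tend to zero. Define $h>0$ by
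$$\chi=\mu(1-\rho)\Big(h-\frac{1-e^{-(\gamma+\delta)h}}{\gamma+\delta}\Big). \tag{6.1}$$
This is an increasing bijection between $h\in(0,\infty)$ and $\chi\in(0,\infty)$. In the limit, the time between dividends is distributed as $\xi=h\wedge T_1$. Let $U(t)$ be the expected number of renewals in $(0,t]$ when the gaps are distributed as $\xi$, and put
$$\varphi(q)=\mathbb Ee^{-q\xi}=\frac{\gamma+qe^{-(\gamma+q)h}}{\gamma+q},\qquad w=\frac\gamma\delta\cdot\frac{1-\varphi(\delta)}{\varphi(\delta)}.$$

**Proposition 6.2.** *Fix $\beta=1$ and $\mu,\gamma,\delta,\chi>0$, and let $\sigma\downarrow0$. Then $b_0>0$ eventually, and for every $t>0$ that is not a multiple of $h$,*
$$e^{\kappa b_0}\,\mathbb P_{b_0}(\tau^p\le t)\to1+\gamma t,\qquad e^{\kappa b_0}\,\mathbb P_{b_0}(\tau^*\le t)\to1+wU(t).$$
*Moreover,*
$$\frac{\mathbb E_{b_0}\tau^p}{\mathbb E_{b_0}\tau^*}\to R(h):=\frac{w}{\gamma\,\mathbb E\xi}=1+\frac{\gamma(e^{\delta h}-1)-\delta(1-e^{-\gamma h})}{(\gamma e^{(\gamma+\delta)h}+\delta)(1-e^{-\gamma h})}. \tag{6.2}$$

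*Proof.* We identify the limiting barriers and pass to the limit in (3.2); see Appendix C. ∎

**Theorem 6.3.** *Let $\beta=1$, $\mu,\delta>0$ and $n\in\mathbb N$. Start the surplus at $b_0$, which does not depend on $\chi$.*

1. *For every $\gamma$ there are $\chi_1<\chi_2<\chi_3$ such that, for all small $\sigma$, the expected lifetime under $\pi^*$ is shorter at $\chi_2$ than at both $\chi_1$ and $\chi_3$.*
2. *There are $\gamma$, $\sigma$ and $\chi_1<\chi_2$ such that raising the fixed cost from $\chi_1$ to $\chi_2$ divides the expected lifetime by more than $n$.*
3. *If $\gamma<\delta$, there are $\chi$ and $\sigma$ such that $t\mapsto\mathbb P_{b_0}(\tau^*\le t)-\mathbb P_{b_0}(\tau^p\le t)$ changes sign at least $n$ times.*

*Proof.* We have $R>1$, because $\gamma(e^{\delta h}-1)>\gamma\delta h>\delta(1-e^{-\gamma h})$. Also $R(h)\to1$ both as $h\downarrow0$ and as $h\uparrow\infty$. Since $\tau^p$ does not depend on $\chi$, part 1 follows from (6.2).

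For fixed $h$, we have $R(h)\to(e^{\delta h}-1)/(\delta h)$ as $\gamma\downarrow0$. Choose $h_2$ and then $\gamma$ with $R(h_2)>2n$. Next choose $h_1<h_2$ with $R(h_1)<2$, and finally take $\sigma$ small. This proves part 2.

For part 3, let $h\downarrow0$. Then $w/(\gamma h)=1+(\delta-\gamma)h/2+O(h^2)$, which exceeds $1$ for small $h$. Since $\xi\le h$, we have $U(kh)\ge k$. So $wU(t)>\gamma t$ just to the right of each $kh$, $k\ge1$.

On the other hand $\xi/h\to1$ in probability, so $U((k+\frac12)h)\to k$ by the continuity theorem. For small $h$, therefore, $wU(t)<\gamma t$ at $t=(k+\frac12)h$ for $k=1,\dots,n$. Fix such an $h$ and apply Proposition 6.2 at these finitely many times. ∎

**Remark 6.1.** For $h=1/\gamma$, formula (6.2) gives $R-1\sim\frac{1}{e(e-1)}\cdot\frac\delta\gamma$ as $\delta/\gamma\to0$. So the term $\delta/\gamma$ in Theorem 5.4 has the right order when periodic dates are frequent. We do not claim that its constant is optimal.

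## 7. Numerical illustration

Table 2 evaluates (6.1) and (6.2) at the baseline values $\mu=1$, $\gamma=1$ and $\delta=0.15$ of ALW. These figures are limits as $\sigma\downarrow0$, with $\beta=1$.

| $h$ | 0.25 | 1 | 2 | 4 |
|---|---|---|---|---|
| Fixed cost $\chi$ | 0.004 | 0.053 | 0.159 | 0.409 |
| $\mathbb E_{b_0}\tau^p/\mathbb E_{b_0}\tau^*$ | 1.015 | 1.032 | 1.025 | 1.007 |

*Table 2: Limiting ratio of the expected lifetimes with and without the ban.*

The expected lifetime without the ban is shortest at an intermediate fixed cost. The effect here is a few per cent, against the bound $1.15$ of Theorem 5.4. By that theorem, the large factors in Theorem 6.3(2) require periodic dates to be rare on the time scale $1/\delta$.

## 8. Conclusion

In the Brownian model with Poisson dividend dates, a binding ban on extraordinary dividends always lengthens the expected life of the company. If the surplus starts at or below $b_0$, the ban nevertheless lowers the value of every finite-term annuity, because the owners respond with a lower periodic barrier. When $b_0>0$ and there is no fixed cost, a proportional cost is a partial ban. A fixed cost can move the expected lifetime in the opposite direction. Lemmas 3.2 and 4.1 both use the continuity of the uncontrolled paths, and we make no claim for surplus processes with jumps.

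## A. Proof of Lemma 3.1

The function $\eta_q$ is bounded on $[a,b]$ and solves $(\mathscr A-\gamma-q)\eta=0$ with $\eta_q(a)=1$. If $b<\infty$, the choice of $J_q$ gives $\int\eta_q'\,d\nu=0$. So the right side of (3.3) satisfies the equation in (3.1) on $[a,b]$, as well as the condition involving $\nu$. Its logarithmic derivative at $a$ is $-q\Theta_q$. Since $\nu$ is not concentrated at $a$, we have $J_q<|\tilde s|/\tilde r$, and so $\Theta_q>0$.

Write $r=r(q)$, $s=s(q)$ and $z=x-a\le0$. Then $e^{sx}+K_qe^{rx}$ is a positive multiple of
$$\big(re^{sz}+|s|e^{rz}\big)+q\Theta_q\big(e^{sz}-e^{rz}\big).$$
For $z\le0$ this function is positive and has a negative derivative. Its logarithmic derivative at $z=0$ is $-q\Theta_q$. Hence $1+K_q>0$, and the two pieces join in a $C^1$ manner. The differential equation then makes the join $C^2$.

If the strategy is monotone, then for $a\le x<b$,
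$$\eta_q'(x)=\frac{\tilde s\,e^{\tilde s(x-a)}\big(1-e^{(\tilde s-\tilde r)(b-x)}\big)}{1+J_q}<0. \tag{A.1}$$

Finally, let $L$ be any bounded $C^2$ solution of (3.1), and let $Y$ be the controlled surplus. Extraordinary dividends do not change $L(Y)$, because $\int L'd\nu=0$. By Itô's formula, $e^{-q(t\wedge\tau)}L(Y(t\wedge\tau))$ is a bounded martingale. Letting $t\to\infty$ gives $L=L_q$. ∎

## B. Proof of Lemma 5.1

In both situations $\pi_1$ is monotone, $a_2>0$, $b_2<\infty$, and the optimal values satisfy $V_2\ge V_1$. We write $L_i=L_{i,\delta}$.

*The periodic barriers.* If $a_1=0$, then $a_1<a_2$. Suppose that $a_1>0$. By Lemma 3.2, $V_i=f/f'(a_i)$ near zero, so $f'(a_2)\le f'(a_1)$. By Lemmas 3.1 and 3.2, $f'$ is strictly decreasing on $[0,a_1]$. Hence $a_2\ge a_1$.

Suppose that $a_2=a_1$. Then $V_1'=V_2'$ on $[0,a_1]$. Beyond $a_1$ both functions solve $(\mathscr A-\gamma-\delta)u+\gamma=0$, so they agree on $[0,b_1\wedge b_2]$.

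- In (A) this is impossible, because $V_1'$ is strictly decreasing while $V_2'(c_2)=V_2'(b_2)$.
- In (B), $b_i$ is the first zero of $V_i''$, or $\infty$ if there is none. So $b_1=b_2<\infty$ and $\beta_1=V_1'(b_1)=V_2'(b_2)=\beta_2$, which is also impossible.

Thus $a_1<a_2$.

*The values at $a_1$.* If $a_1>0$, Lemma 3.2 gives $\Delta=0$ on $[0,a_1]$, and so $\Delta'(a_1)=0$. If $a_1=0$, we are in (A) with $b_0=0$, so $\mu r_1\le\delta$ by (K1). In that case $\Delta(0)=0$, and
$$L_2'(0)=\frac{f''(0)}{f'(0)}=-\kappa,\qquad L_1'(0)=-\frac{\delta|s_1|}{\gamma+\delta}=-\frac{2\delta}{\sigma^2r_1}.$$
Hence $\Delta'(0)=2(\delta-\mu r_1)/(\sigma^2r_1)\ge0$. In both cases $\Delta(a_1)=0$ and $\Delta'(a_1)\ge0$.

*Beyond $a_1$.* Subtracting the two equations (3.1) gives, for $a_1<x\le b_1\wedge b_2$,
$$\frac{\sigma^2}{2}e^{-\kappa x}\big(e^{\kappa x}\Delta'(x)\big)'=\delta\int_{a_1}^x\Delta'(y)\,dy+\gamma\int_{x\wedge a_2}^x\Delta'(y)\,dy+\gamma\big(L_1(a_1)-L_1(x\wedge a_2)\big).$$
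The last term is positive, because $L_1$ is strictly decreasing on $[0,b_1]$. Multiplying by $2e^{\kappa x}/\sigma^2$ and integrating from $a_1$ yields a linear Volterra equation for $\Delta'$. Its kernel is bounded and non-negative, and its forcing term is positive for $x>a_1$. Its Neumann series shows that $\Delta'>0$ on $(a_1,b_1\wedge b_2]$.

*The upper barriers.* In (A) we have $b_2<\infty=b_1$. In (B), if $b_1\le b_2$, then $L_2'(b_1)>L_1'(b_1)=0$. This contradicts Lemma 3.1, since $\pi_2$ is monotone. So $b_2<b_1$ in both situations, and $\Delta>0$ on $(a_1,b_2]$. ∎

## C. Proof of Proposition 6.2

As $\sigma\downarrow0$ we have $\kappa\to\infty$, $r(q)\to q/\mu$ and $|s(q)|=\kappa+r(q)$. In particular $\mu r_1\to\gamma+\delta>\delta$, so eventually $0<b_0<a$.

*The distance between the barriers.* By Lemma 3.2 and (3.3), $V'=\rho+(1-\rho)\eta_\delta$ on $[a,b]$. This function is strictly convex, and it equals $1$ at $a$, $c$ and $b$. Hence $c=a$.

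Put $d=b-a$, so that $J_q=(1-e^{\tilde sd})/(e^{\tilde rd}-1)$. The relation $V(b)=V(a)+d-\chi$ becomes
$$\frac{\chi}{1-\rho}=\int_a^b(1-\eta_\delta(y))\,dy=d-\frac{1-e^{s_1d}}{1+J_\delta}\Big(\frac1{r_1}+\frac1{|s_1|}\Big).$$
So $d$ stays bounded and bounded away from zero. Every limit point of $d/\mu$ solves (6.1), and therefore $d\to\mu h$. It follows that, for each $q\ge0$,
$$\frac{\Theta_q}{\kappa}\to\frac{1-e^{-(\gamma+q)h}}{\gamma+q}. \tag{C.1}$$
This limit equals $(1-\varphi(q))/q$ for $q>0$, and $\mathbb E\xi$ for $q=0$.

Formula (C.1) also holds for $\pi^p$ if we put $h=\infty$, in which case $w=1$ and $U(t)=\gamma t$. The rest of the proof covers $\pi^p$ with this convention and with $a=b_0$.

*The periodic barrier.* Lemma 3.2 says that $K_\delta=r_0/|s_0|$, which is asymptotic to $\delta/(\mu\kappa)$. By (3.2) and (C.1), $(r_0-s_0)a=\log\kappa+O(1)$. Thus $a\to0$ and
$$e^{-\kappa a}\sim\frac{\delta}{\mu\kappa}\cdot\frac{1-\varphi(\delta)}{\varphi(\delta)}.$$
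For $\pi^p$ the last factor is $\delta/\gamma$. Consequently $\kappa b_0\to\infty$ and $e^{\kappa(b_0-a)}\to w$.

*The distribution functions.* For $q>0$, (3.2) and (C.1) now give $e^{\kappa b_0}K_q\to w\varphi(q)/(1-\varphi(q))$, and hence $K_q\to0$. Since $b_0\to0$,
$$e^{\kappa b_0}L_q(b_0)\to1+w\,\frac{\varphi(q)}{1-\varphi(q)}.$$
The limit is the Laplace transform of a unit mass at $0$ plus $w\,dU$. The function $U$ is continuous except at multiples of $h$. The continuity theorem gives the first two limits.

*The means.* Letting $q\downarrow0$ in $(1-L_q(x))/q$, with $\sigma$ fixed, gives
$$\mathbb E_x\tau=\Big(\Theta_0+\frac1\mu\Big)\frac{e^{\kappa a}(1-e^{-\kappa x})}{\kappa}-\frac x\mu,\qquad 0\le x\le a.$$
By (C.1), $\mathbb E_{b_0}\tau^*\sim e^{\kappa a}\,\mathbb E\xi$ and $\mathbb E_{b_0}\tau^p\sim e^{\kappa b_0}/\gamma$. Hence $\mathbb E_{b_0}\tau^p/\mathbb E_{b_0}\tau^*\to w/(\gamma\,\mathbb E\xi)$. Substituting $\mathbb E\xi=(1-e^{-\gamma h})/\gamma$ gives (6.2). ∎
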